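# The Neyman-Pearson Feasibility Landscape Is Almost Always as Easy to Estimate as a Quadratic Functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-class Neyman-Pearson classification, the requested error levels may be unattainable. Deciding this from data means estimating a Bayes risk, which is a non-smooth functional of the class densities. In the worst case, such functionals are about as hard to estimate as the densities themselves. We show that the worst case is exceptional. Take any $\beta$-Hölder class densities on $[0,1]^d$, bounded away from zero, and apply a small random finite-dimensional exponential tilt. The whole region of feasible per-class error levels can then be estimated at the rate $n^{-\min\{1/2,\,4\beta/(4\beta+d)\}}$, the classical rate for a quadratic functional. No margin condition, strict concavity or regularity of the decision boundary is assumed. The rate is optimal up to constants, except for an $n^{o(1)}$ factor when $d/4\le\beta\le1$. It extends to confusion matrix control with $K$ classes when $d\ge5K-4$. In contrast, every learned classifier can miss feasible targets by order $n^{-2\beta/(2\beta+d)}$ when $\beta<d/2$.

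*Keywords: Neyman-Pearson paradigm, feasibility, cost-sensitive learning, Bayes risk, smoothed analysis, minimax rate.*

## 1 Introduction

### 1.1 Unattainable error targets

Suppose a lender sets an error level for each of several types of borrower, and the fitted classifier misses these levels. Either no classifier can meet them, or the fit is poor. The first explanation calls for new targets or new features, and the second for more data. We ask how much data is needed to tell the two apart.

### 1.2 The Neyman-Pearson landscape

There are $K\ge2$ classes with densities $f=(f_1,\dots,f_K)$ on $[0,1]^d$, and we observe $n$ independent points from each. For a measurable classifier $\phi$, write $R_{kr}(\phi)=\int_{\{\phi=r\}}f_k$ and $R_k=1-R_{kk}$.

Tian and Feng (2025) study two problems. The Neyman-Pearson multi-class (NPMC) problem imposes $R_k\le\alpha_k$. Its generalization (GNPMC) imposes $R_{kr}\le\alpha_{kr}$ for $k\neq r$. Targets are nonnegative, and a target above one removes its constraint. We define the *feasibility gap* of the two problems by

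$$\Delta(\alpha)=\min_\phi\max_k\{R_k(\phi)-\alpha_k\}\qquad\text{and}\qquad\Delta(\alpha)=\min_\phi\max_{k\ne r}\{R_{kr}(\phi)-\alpha_{kr}\}.$$

The targets are feasible exactly when $\Delta(\alpha)\le0$. The function $\Delta$ therefore describes what Tian and Feng call the landscape of the problem.

They identify unknown feasibility as a main difference from the binary case, and they estimate the landscape through the Lagrangian dual. Under strong duality, strict concavity and a margin condition, their error bound for the dual value is the square root of the error in the posterior probabilities. For $\beta$-Hölder densities this is $n^{-\beta/(4\beta+2d)}$. Related work treats ordered classes (Wang et al., 2024) and noisy labels (Zhang et al., 2026).

### 1.3 Cost-sensitive learning and Bayes risks

For a $K\times K$ matrix $c$, the optimal value of cost-sensitive classification is

$$H(c)=\max_\phi\sum_{k,r}c_{kr}R_{kr}(\phi)=\int\max_r\sum_kc_{kr}f_k(x)\,dx .$$

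For atomless distributions, the set of confusion matrices is compact and convex (Dvoretzky et al., 1951). The minimax theorem then gives, for NPMC and GNPMC respectively,

$$\Delta(\alpha)=\max_\lambda\Big\{\sum_k\lambda_k(1-\alpha_k)-H(\operatorname{diag}\lambda)\Big\},\qquad\Delta(\alpha)=\max_\lambda\{-\langle\lambda,\alpha\rangle-H(-\lambda)\}.\tag{1}$$

Here $\lambda$ is a probability vector on the classes, or on the off-diagonal entries. It suffices to estimate $H$ uniformly over a set $\mathcal C$, to which we attach a number $\tau$:

- For NPMC, $\mathcal C=\{\operatorname{diag}\lambda:\lambda\ge0,\ \sum_k\lambda_k=1\}$ and $\tau=1$.
- For GNPMC, $\mathcal C=\{c:\sum_{k,r}|c_{kr}|\le1\}$ and $\tau=K/2$.

Smooth integral functionals of a density have the minimax exponent

$$\kappa^*=\min\Big\{\frac12,\ \frac{4\beta}{4\beta+d}\Big\}$$

(Bickel and Ritov, 1988; Birgé and Massart, 1995; Kerkyacharian and Picard, 1996). But $H$ is not smooth. For two classes it is essentially an $L_1$ norm. In Gaussian white noise, the $L_1$ norm of a function is only logarithmically easier to estimate than the function itself (Lepski et al., 1999; Han et al., 2020).

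Faster rates have needed more assumptions. Noshad et al. (2019) give a root-$n$ estimator of the Bayes error under conditions that include $\beta\ge d$. For the analogous optimal treatment value, Luedtke and van der Laan (2016) and Whitehouse et al. (2026) use a margin condition and regression errors below $n^{-1/4}$. Over Hölder classes, this requires $\beta>d/2$.

### 1.4 Smoothed minimax risk

We measure difficulty as in smoothed analysis (Spielman and Teng, 2004) and the theory of prevalence (Hunt et al., 1992). An adversary picks densities $f^\circ$ from a Hölder class $\mathcal F$. The data come from

$$f_k(x)=f_k^\circ(x)\,e^{\theta_k^T\Phi(x)}/Z_k(\theta),\tag{2}$$

where $\Phi$ is a fixed statistic, usually $\Phi(x)=x$, and $Z_k$ normalizes. The vector $\theta=(\theta_1,\dots,\theta_K)$ has the uniform law $U_\sigma$ on the ball of radius $\sigma\in(0,1]$. The *smoothed minimax risk* is

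$$\mathfrak R_n=\inf_{\widehat\Delta}\ \sup_{f^\circ\in\mathcal F}\int\mathbb E_f\sup_\alpha|\widehat\Delta(\alpha)-\Delta(\alpha)|\ U_\sigma(d\theta).$$

Here $\Delta$ is the gap of the densities $f$ that generate the data. The statistician neither performs nor observes the tilt.

Our main result is that $\mathfrak R_n$ has exponent $\kappa^*$, so the maximum inside $H$ costs nothing. To our knowledge this is new even for the binary Bayes error.

### 1.5 Organization

Section 2 constructs the estimator. Section 3 states the upper and lower bounds. Section 4 discusses what remains open. All proofs follow in the supplementary sections.

### 1.6 Notations

Put $\rho=d/\beta$. The norm of $C^\beta$ is the maximum of the sup-norms of the derivatives of order at most $\lceil\beta\rceil-1$ and the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of the highest ones. Constants $C$ and those in $\lesssim$ do not depend on $n$, $f^\circ$, $\theta$ or $\sigma$. The letter $\varepsilon$ denotes a positive constant that may decrease from line to line. We take $n$ large throughout.

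## 2 Methodology

### 2.1 From the landscape to a characteristic function

Suppose $L_1^{-1}\le f_k\le L_1$, and let $\mathcal Y=[(2L_1)^{-1},2L_1]^K$. For $y\in\mathcal Y$, put $u(y)=(\log(y_k/y_K))_{k<K}$. Fix a smooth, compactly supported $\zeta\ge0$ on $\mathbb R^{K-1}$ that equals one near $u(\mathcal Y)$. With the conventions $u_K=0$ and $\xi_K=-\sum_{k<K}\xi_k$, define

$$\psi_c(u)=\zeta(u)\max_r\sum_kc_{kr}e^{u_k},\qquad\tilde\psi_c(\xi)=(2\pi)^{1-K}\int\psi_c(u)e^{-i\xi^Tu}du,$$

$$F_\xi(y)=y_K\prod_{k=1}^Ky_k^{i\xi_k},\qquad T(\xi)=\int F_\xi(f(x))\,dx .$$

Thus $T$ is the characteristic function of the log-likelihood ratios under class $K$. Let $\chi$ be a smooth even function with values in $[0,1]$, equal to one on $|\xi|\le1/2$ and zero on $|\xi|\ge1$. Since $\psi_c$ is continuous and compactly supported,

$$H_\Omega(c):=\int\chi(\xi/\Omega)\tilde\psi_c(\xi)T(\xi)\,d\xi\longrightarrow H(c)\qquad(\Omega\to\infty).\tag{3}$$

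Write $\omega=\omega(\xi)$ for the least element of $\{1,2,4,\dots\}$ that is at least $|\xi|$.

Each $T(\xi)$ is a smooth functional. We expand it around a pilot estimate and split each term by spatial resolution. A piece can be estimated, which adds noise, or omitted, which adds bias. The key fact is that the tilt makes *every piece separately* oscillate in $x$. Its bias therefore carries a negative power of $\omega$, and we can omit more pieces at high frequencies.

Trigonometric approximation of a non-smooth functional goes back to Lepski et al. (1999). Truncating higher-order terms by resolution follows Kerkyacharian and Picard (1996) and Robins et al. (2008). The new step is to couple the two truncations through this oscillation.

### 2.2 The algorithm: NPMC-CF

The tuning parameters are $\gamma\in(0,1)$, an order $M$, a block size $N$ and a decay exponent $D$. They are specified in Section 3. Put

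$$\delta=N^{-1/(2+\rho)},\qquad a_j=2^{-j\beta}.$$

Let $j_0$ and $J$ be the least integers with $a_{j_0}\le\delta$ and $a_J\le N^{-3}$. Let $\Omega$ be the largest power of two not exceeding $\delta^{-(1-\gamma)/\tau}$.

Let $\Pi_j$ be the orthogonal projection onto piecewise polynomials of degree at most $\lceil\beta\rceil$ on dyadic cubes of side $2^{-j}$. Put $Q_{j_0}=\Pi_{j_0}$ and $Q_j=\Pi_j-\Pi_{j-1}$ for $j>j_0$. We use the same symbols for their kernels.

Call an index $j>j_0$ *fine*. For a tuple $\mathbf l$ of $\nu\ge2$ fine indices, whose entries in decreasing order are $l_1\ge\dots\ge l_\nu$, define

$$B(\mathbf l)=\omega^{-D/2}\prod_{i=1}^\nu(\omega a_{l_i}),\qquad V(\mathbf l)=\frac{\omega}{\sqrt N}\prod_{i=2}^\nu v_{l_i},\qquad v_j=\frac{\omega\,a_j^{-\rho/2}}{\sqrt N}.$$

These will bound the bias and the noise. The *fine part* of $\mathbf j\in\{j_0,\dots,J\}^m$, $2\le m\le M$, is its subtuple $\mathbf l$ of fine entries. We *retain* $\mathbf j$ at frequency $\xi$ if $\mathbf l$ has length at most one, or if $V(\mathbf l)\le B(\mathbf l)$.

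**Algorithm 1 (NPMC-CF, for characteristic function).**

1. From each class take blocks $0,\dots,M$ of size $N$. Let $\widehat P_k$ be the empirical law of the remaining class-$k$ points.
2. Let $\hat f_k$ be the average of $\Pi_{j_0}(\cdot,X)$ over block $0$ of class $k$, clipped to $[L_1^{-1},L_1]$.
3. Let the $k$th component of $\hat g^{(i)}_j$ be the average of $Q_j(\cdot,X)$ over block $i$ of class $k$, minus $\hat f_k$ if $j=j_0$.
4. For $|\xi|\le\Omega$, compute
$$\widehat T(\xi)=\sum_k\widehat P_k\big[\partial_kF_\xi(\hat f)\big]+\sum_{\mathbf j\text{ retained}}\widehat I(\mathbf j),\qquad\widehat I(\mathbf j)=\frac1{m!}\int\nabla^mF_\xi(\hat f)\big[\hat g^{(1)}_{j_1},\dots,\hat g^{(m)}_{j_m}\big]dx .$$
5. Replace $T$ by $\widehat T$ in $H_\Omega$, take the real part and clip it to $[-1,1]$. Call the result $\widehat H$.
6. Replace $H$ by $\widehat H$ in (1) to obtain $\widehat\Delta$. Report $\alpha$ as infeasible if $\widehat\Delta(\alpha)>0$.

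## 3 Theory

### 3.1 Analysis of NPMC-CF

**Assumption 1 (Hölder densities).** For some $L>1$, $\mathcal F$ consists of all $K$-tuples of densities with $f_k^\circ\ge1/L$ and $\|f_k^\circ\|_{C^\beta}\le L$.

**Assumption 2 (Tilting statistic).** The finitely many components of $\Phi$ belong to $C^\beta$. For some $D>0$ and all $t>0$, the set $\{(x,x'):|\Phi(x)-\Phi(x')|\le t\}$ has Lebesgue measure at most $Ct^D$.

**Remark 1.** Assumption 2 places no restriction on $f^\circ$. The linear statistic $\Phi(x)=x$ satisfies it with $D=d$. For $\beta<1$, the embedding theorem of Assouad (1983) provides a finite-dimensional $\Phi$ with $|\Phi(x)-\Phi(x')|\asymp|x-x'|^\beta$, and then $D=\rho$. We take $L_1=Le^{4\|\Phi\|_\infty}$, which bounds $f_k$ and $1/f_k$ for $|\theta|\le2$.

**Theorem 1 (Upper bound).** *Suppose Assumptions 1 and 2 hold. Let $0<\kappa\le\kappa^*$ satisfy*

$$D/2+2-\tau>\tau\kappa(2+\rho).\tag{4}$$

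*Choose $\gamma$ so that (4) still holds when its left side is multiplied by $1-\gamma$. Take $M=\lceil3(2+\rho)/\gamma\rceil$ and $N=\lfloor n/(M+2)\rfloor$. Then, for every $f^\circ\in\mathcal F$ and $\sigma\in(0,1]$,*

$$\int\mathbb E_f\sup_{c\in\mathcal C}|\widehat H(c)-H(c)|\ U_\sigma(d\theta)\lesssim\sigma^{-D/2}n^{-\kappa}.$$

*By (1), the same bound holds for $\sup_\alpha|\widehat\Delta(\alpha)-\Delta(\alpha)|$.*

**Remark 2 (Almost every problem).** Let $r_i(\theta)$ be the risk at sample size $2^i$. By Theorem 1, $\sum_ii^{-2}2^{i\kappa}r_i(\theta)$ is integrable. Now run the algorithm on $2^{\lfloor\log_2n\rfloor}$ points per class. For every $f^\circ$ and Lebesgue-almost every $\theta$ in the unit ball, its risk is $O(n^{-\kappa}\log^2n)$.

**Remark 3 (The optimal objective).** Consider minimizing $\sum_kw_kR_k$ under the NPMC constraints, where $w$ is a probability vector. If $\Delta(\alpha)\le-s<0$, Slater's condition shows that the optimal value is

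$$\max_{\lambda\ge0,\ \|\lambda\|_1\le1/s}\Big\{1+\sum_k\lambda_k(1-\alpha_k)-H(\operatorname{diag}(w+\lambda))\Big\}.$$

Extending $\widehat H$ homogeneously estimates this value at the rate of Theorem 1, multiplied by $1+1/s$.

### 3.2 Lower bounds and the minimax rate

**Theorem 2 (Lower bounds).** *Suppose Assumptions 1 and 2 hold. The following bounds are valid even if $\theta$ is revealed.*

*(i) For both NPMC and GNPMC, $\mathfrak R_n\gtrsim n^{-\kappa^*}$.*

*(ii) If $\beta<d/2$, every classifier $\hat\phi$ computed from the data and the targets satisfies*

$$\sup_{f^\circ\in\mathcal F}\int\sup_{\alpha:\Delta(\alpha)\le0}\mathbb E_f\max_k\{R_k(\hat\phi)-\alpha_k\}_+\ U_\sigma(d\theta)\gtrsim n^{-2\beta/(2\beta+d)}.$$

Both parts adapt standard hypercube constructions (Birgé and Massart, 1995; Audibert and Tsybakov, 2007).

**Corollary 1 (Smoothed minimax rate).** *Fix $\sigma\in(0,1]$.*

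*(i) For NPMC with linear tilts, $\mathfrak R_n\asymp n^{-\kappa^*}$ whenever $\beta>1$ or $d\ge6$.*

*(ii) For NPMC with $\beta\le1$ and a statistic with $D=\rho$, we have $\mathfrak R_n\asymp n^{-\kappa^*}$ if $\beta<d/4$, and $\mathfrak R_n=n^{-1/2+o(1)}$ otherwise.*

*(iii) For GNPMC with linear tilts, $\mathfrak R_n\asymp n^{-\kappa^*}$ for every $\beta>0$ whenever $d\ge5K-4$.*

### 3.3 Comparison with an oracle

Let $\phi_\lambda(x)=\arg\max_k\lambda_kf_k(x)$. An oracle who knew these classifiers would estimate $H(\operatorname{diag}\lambda)$ by

$$H^{\rm or}(\lambda)=\sum_k\lambda_k\widehat P_k(\phi_\lambda=k).$$

This is the estimate behind Tian and Feng's NPMC-ER algorithm, supplied with the true posterior probabilities.

**Theorem 3 (Oracle equivalence).** *Consider NPMC under the conditions of Theorem 1, with $\beta>d/4$ and $\kappa=1/2$. Take $N=\lfloor n/\log n\rfloor$ instead. Under the joint law of $\theta\sim U_\sigma$ and the data,*

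$$\sup_\lambda|\widehat H(\operatorname{diag}\lambda)-H^{\rm or}(\lambda)|=o_{\mathbb P}(n^{-1/2}).$$

*Fix $\alpha$. On the event that the maximizer $\lambda^*$ in (1) is unique,*

$$\widehat\Delta(\alpha)-\Delta(\alpha)=\sum_k\lambda_k^*\big\{\widehat P_k(\phi_{\lambda^*}\ne k)-R_k(\phi_{\lambda^*})\big\}+o_{\mathbb P}(n^{-1/2}).$$

**Remark 4.** For each $f$, uniqueness holds at almost every $\alpha$, because $\Delta$ is convex and every maximizer gives a subgradient $-\lambda^*$. Given $\theta$, the leading term is asymptotically normal with variance $n^{-1}\sum_k\lambda_k^{*2}R_k(1-R_k)$, evaluated at $\phi_{\lambda^*}$. Thus, when $\max\{1,d/4\}<\beta<d/2$, infeasibility can be established at root-$n$ precision. By Theorem 2(ii), no learner can meet all feasible targets to that precision.

## 4 Discussions

### 4.1 Summary

Outside a null set of tilts, the feasibility landscape can be estimated like a smooth functional. In the sharp cases of Corollary 1, locating it within $t$ takes order $t^{-\max\{2,\,1+d/(4\beta)\}}$ observations per class. When $\beta<d/2$, meeting feasible targets within $t$ takes at least order $t^{-1-d/(2\beta)}$, which is polynomially more.

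The guarantee is an average over the tilt and does not hold uniformly in it. We do not claim that the algorithm is practical.

### 4.2 Future research directions

(i) We do not know whether the factor $n^{o(1)}$ for $d/4\le\beta\le1$, or the dimension requirement for GNPMC, is necessary.

(ii) The algorithm uses $\beta$ and a lower bound on the densities. Adaptation and vanishing densities remain open.

(iii) The sharp dependence on $\sigma$ would describe the passage from typical problems to the worst case.

# Supplementary Materials

## S.1 Technical Lemmas

We use two standard facts. First, $Q_j$ is an orthogonal projection, $Q_j(x,x)\lesssim2^{jd}=a_j^{-\rho}$, and $\|\Pi_jg-g\|_\infty\lesssim a_j\|g\|_{C^\beta}$.

Second, call a uniformly bounded function class *VC-type* if its $L_2$ covering numbers at radius $t\le1$ are at most $(C/t)^C$ under every probability law. If its members have $L_2(P)$ norm at most $s\lesssim1$, then a sample of size $n$ satisfies

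$$\mathbb E\sup_g|(\widehat P-P)g|\lesssim s\sqrt{\log(C/s)/n}+\log(C/s)/n\tag{5}$$

(Chernozhukov et al., 2014, Corollary 5.1). For a random variable, $\|\cdot\|_2$ denotes the root mean square.

**Lemma 1.** *For every measurable random field $\mathcal E$ and every $\omega\in\{1,2,4,\dots\}$,*

$$\mathbb E\sup_{c\in\mathcal C}\int_{\omega(\xi)=\omega}|\tilde\psi_c(\xi)\mathcal E(\xi)|\,d\xi\lesssim\omega^{\tau-2}\log^K(2\omega)\sup_{\omega(\xi)=\omega}\|\mathcal E(\xi)\|_2 .$$

**Lemma 2.** *Suppose $A(x,\theta)$ and its $\theta$-derivatives up to order $\lfloor D\rfloor+1$ are bounded by one for $|\theta|\le2$. Under Assumption 2, with $\theta\sim U_\sigma$,*

$$\Big\|\int A(x,\theta)\exp\Big\{i\sum_{k=1}^K\xi_k\theta_k^T\Phi(x)\Big\}dx\Big\|_2\lesssim(\sigma\omega)^{-D/2}.$$

Lemma 2 is the averaging argument used in projection theorems for measures (Kaufman, 1968; Peres and Schlag, 2000). The next lemma applies it to each piece of our expansion.

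**Lemma 3.** *Let $\bar f=\Pi_{j_0}f$, and let $g_j=Q_jf$ for fine $j$. Under Assumptions 1 and 2, with $\theta\sim U_\sigma$:*

*(i) $\|T(\xi)\|_2\lesssim(\sigma\omega)^{-D/2}$ for every $\xi$.*

*(ii) If $\omega\delta\le1$ and $\mathbf l$ is a tuple of $\nu$ fine indices, $2\le\nu\le M$, then*

$$\Big\|\int\nabla^\nu F_\xi(\bar f)[g_{l_1},\dots,g_{l_\nu}]\,dx\Big\|_2\lesssim\sigma^{-D/2}B(\mathbf l).$$

## S.2 Proofs

### S.2.1 Proof of Lemma 1

The case $\omega=1$ is immediate, since $\tilde\psi_c$ is bounded. Let $\omega\ge2$.

*NPMC.* By continuity we may assume that all $\lambda_k>0$. The gradient of $\psi_c$ is

$$\sum_k\nabla(\zeta\lambda_ke^{u_k})\prod_{r\ne k}\mathbf 1\{u_r-u_k\le\log(\lambda_k/\lambda_r)\}.$$

In the $k$th term use the coordinates $(u_r-u_k)_{r\ne k}$. The term is then a smooth compactly supported function restricted to an orthant, and $\xi^Tu=\sum_{r\ne k}\xi_r(u_r-u_k)$. Integrating by parts once in each coordinate with $|\xi_r|\ge1$ gives

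$$\sup_{c\in\mathcal C}|\tilde\psi_c(\xi)|\lesssim\omega^{-1}\sum_k\prod_{r\ne k}(1+|\xi_r|)^{-1}.$$

The integral of the right side over $\{\omega(\xi)=\omega\}$ is $O(\omega^{-1}\log^{K-1}(2\omega))$. This proves the claim with $\tau=1$.

*GNPMC.* Let $S_h(u)=\psi_c(u+h)+\psi_c(u-h)-2\psi_c(u)$ for $|h|\le1$. The function $\psi_c$ is a maximum of functions with bounded $C^2$ norms and a common compact support. Hence $|S_h|\lesssim|h|$ and $S_h\ge-C|h|^2$. Since $\int S_h=0$, we get $\int|S_h|\lesssim|h|^2$, and so $\int S_h^2\lesssim|h|^3$. By Plancherel's theorem,

$$\int|\tilde\psi_c(\xi)|^2\sin^4(\xi^Th/2)\,d\xi\lesssim|h|^3 .$$

Summing over the coordinate vectors $h$ of length $1/\omega$ gives $\int_{\omega(\xi)=\omega}|\tilde\psi_c|^2\lesssim\omega^{-3}$. This region has volume $O(\omega^{K-1})$. Cauchy–Schwarz now yields the factor $\omega^{-3/2+(K-1)/2}=\omega^{\tau-2}$. ∎

### S.2.2 Proof of Lemma 2

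Bound the density of $U_\sigma$ by $C\sigma^{-\dim\theta}w(\theta/\sigma)$, where $w\ge0$ is a fixed smooth function supported in $|\theta|\le2$. Write the squared modulus as an integral over $(x,x')$, and integrate over $\theta$ first.

The phase is linear in $\theta$, with gradient of length at least $|\xi||\Phi(x)-\Phi(x')|$. Integrating by parts $\lfloor D\rfloor+1$ times bounds the mean square by

$$C\iint\big(1+\sigma|\xi||\Phi(x)-\Phi(x')|\big)^{-\lfloor D\rfloor-1}dx\,dx' .$$

Split this integral dyadically according to $|\Phi(x)-\Phi(x')|$. Assumption 2 gives the bound $C(1+\sigma|\xi|)^{-D}\lesssim(\sigma\omega)^{-D}$. ∎

### S.2.3 Proof of Lemma 3

By (2),

$$\prod_kf_k^{i\xi_k}=\prod_kZ_k(\theta)^{-i\xi_k}\cdot\prod_k(f_k^\circ)^{i\xi_k}\cdot\exp\Big\{i\sum_k\xi_k\theta_k^T\Phi\Big\}.$$

The first factor has modulus one and does not depend on $x$, so it can be discarded. The second has modulus one and does not depend on $\theta$, so it can be absorbed into $A$. Part (i) follows from Lemma 2, because the remaining amplitude $f_K$ has bounded $\theta$-derivatives.

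For (ii), note that

$$\partial_{k_1}\cdots\partial_{k_\nu}F_\xi(y)=p(\xi)F_\xi(y)/(y_{k_1}\cdots y_{k_\nu}),\qquad|p(\xi)|\lesssim\omega^\nu .$$

The remaining amplitude is therefore a finite sum of terms

$$p(\xi)\,\bar f_K\,\exp\Big\{i\sum_k\xi_k\log\frac{\bar f_k}{f_k}\Big\}\prod_{t=1}^\nu\frac{(g_{l_t})_{k_t}}{\bar f_{k_t}} .$$

Every $\theta$-derivative of $f$ is bounded in $C^\beta$, and the projections commute with these derivatives. Thus $g_j$ and its $\theta$-derivatives are $O(a_j)$. Likewise, $\log(\bar f_k/f_k)$ and its $\theta$-derivatives are $O(\delta)$.

Since $\omega\delta\le1$, the exponential has bounded $\theta$-derivatives. The amplitude and its derivatives are consequently $O(\prod_t\omega a_{l_t})$. Lemma 2 completes the proof. ∎

### S.2.4 Proof of Theorem 1

Expectations and norms in this proof include $\theta$, unless we condition on it. Put $\eta=\Omega\delta\sqrt{\log N}$. The choices of $\gamma$, $\Omega$ and $M$, together with $\tau\ge1$, give

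$$\Omega^{\tau-2-D/2}\le N^{-\kappa-\varepsilon},\qquad\Omega^{\tau-1}\eta\le N^{-\varepsilon},\qquad\eta^{M+1}\lesssim N^{-3}.\tag{6}$$

Apply Bernstein's inequality to the polynomial coefficients of the pilot on each cube. Since $2^{j_0d}/N\asymp\delta^2$, the event

$$\mathcal G=\{\|\hat f-f\|_\infty\le C\delta\sqrt{\log N}\}$$

has probability at least $1-1/N$ for every $\theta$. Both $H$ and $\widehat H$ lie in $[-1,1]$. So the complement of $\mathcal G$ contributes $O(1/N)$ to the risk, and on $\mathcal G$ we may analyze the estimator before clipping.

**Step 1: High frequencies.** By (3), $|H(c)-H_\Omega(c)|\le\int_{|\xi|>\Omega/2}|\tilde\psi_cT|$. Lemmas 1 and 3(i), with (6), give

$$\mathbb E\sup_c|H-H_\Omega|\lesssim\sigma^{-D/2}\sum_{\omega\ge\Omega}\omega^{\tau-2-D/2}\log^K(2\omega)\lesssim\sigma^{-D/2}N^{-\kappa-\varepsilon}.\tag{7}$$

All sums over $\omega$ run over powers of two.

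**Step 2: Expansion.** Let $\omega\le\Omega$ and $g_{j_0}=\bar f-\hat f$. Given $\theta$ and block $0$, the mean of $\hat g_j^{(i)}$ is $g_j$. The conditional mean $I(\mathbf j)$ of $\widehat I(\mathbf j)$ is therefore obtained by replacing each $\hat g_{j_i}^{(i)}$ with $g_{j_i}$.

On $\mathcal G$, we have $\omega\|g_j\|_\infty\lesssim\eta$ for all $j\ge j_0$, and $\sum_{j=j_0}^Jg_j=f-\hat f+O(N^{-3})$. Also, $\|\nabla^mF_\xi\|\lesssim\omega^m$ on $\mathcal Y$. Homogeneity gives $F_\xi(y)=\nabla F_\xi(y)^Ty$. Taylor's theorem and (6) now yield

$$T(\xi)=\int\nabla F_\xi(\hat f)^Tf\,dx+\sum_{\text{all }\mathbf j}I(\mathbf j)+O(N^{-2}).$$

Write $P_k$ for the law with density $f_k$. Then $\widehat T-T=\mathbb G+\mathcal E$ on $\mathcal G$, where

$$\mathbb G(\xi)=\sum_k(\widehat P_k-P_k)\big[\partial_kF_\xi(\hat f)\big],$$

$$\mathcal E(\xi)=\sum_{\text{retained}}\{\widehat I(\mathbf j)-I(\mathbf j)\}-\sum_{\text{omitted}}I(\mathbf j)+O(N^{-2}).$$

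Set $\mathcal E=0$ outside $\mathcal G$.

**Step 3: The linear term.** Let $\check\chi$ be the inverse Fourier transform of $\chi$. It is integrable and has integral one. We have

$$\int\chi(\xi/\Omega)\tilde\psi_c(\xi)\mathbb G(\xi)\,d\xi=\sum_k\int\check\chi(z)\,(\widehat P_k-P_k)[h_{k,c,z}]\,dz,\tag{8}$$

where $h_{k,c,z}(x)$ is the $y_k$-derivative of $y_K\psi_c(u(y)-z/\Omega)$ at $y=\hat f(x)$. At a tie we differentiate the first maximizing branch. This agrees with the derivative for almost every $z$.

Fix $z$ and the pilot. The region where a given branch is selected is defined by at most $K$ inequalities that are linear in $c$. On that region, $h_{k,c,z}$ is linear in $c$ with bounded coefficients. So $\{h_{k,c,z}:c\in\mathcal C\}$ is VC-type, with constants that do not depend on $z$, $\Omega$ or the pilot. By (5), the expected supremum over $c$ of the modulus of (8) is $O(n^{-1/2})$.

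**Step 4: Omitted terms.** Whether a tuple is omitted depends only on its fine part. Fix an omitted fine part $\mathbf l$ of length $\nu$. There are $\binom m\nu$ tuples of length $m$ with this fine part. Summing $I(\mathbf j)$ over all of them, for $\nu\le m\le M$, gives

$$\frac1{\nu!}\sum_{t=0}^{M-\nu}\frac1{t!}\int\nabla^{\nu+t}F_\xi(\hat f)\big[g_{l_1},\dots,g_{l_\nu},(\bar f-\hat f)^{\otimes t}\big]dx .$$

By Taylor's theorem, on $\mathcal G$ this equals

$$\frac1{\nu!}\int\nabla^\nu F_\xi(\bar f)[g_{l_1},\dots,g_{l_\nu}]\,dx+O(\eta^{M+1}).$$

The pilot has disappeared from the leading term. Lemma 3(ii) therefore bounds its root mean square by $C\sigma^{-D/2}B(\mathbf l)$.

**Step 5: Retained terms.** Condition on $\theta$ and block $0$, and work on $\mathcal G$. Write each $\hat g_{j_i}^{(i)}$ as its mean plus centered noise. Then $\widehat I(\mathbf j)-I(\mathbf j)$ is a sum over class components and over the nonempty sets $S\subseteq\{1,\dots,m\}$ of noise positions.

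Each summand is an average of $N^{|S|}$ uncorrelated variables, because the blocks are independent. Centering cannot increase a second moment. The summand's mean square is thus at most

$$N^{-|S|}\,\mathbb E\Big|\int A(x)\prod_{i\in S}Q_{j_i}(x,X_i)\,dx\Big|^2,\qquad\|A\|_\infty\lesssim\omega^m\prod_{i\notin S}\|g_{j_i}\|_\infty,$$

where the $X_i$ are independent with densities bounded by $L_1$.

Choose $i^*\in S$ with the largest index $j_{i^*}$. Integrate over $X_{i^*}$ first, using that $Q_{j_{i^*}}$ is an $L_2$ contraction. For the other positions use $\mathbb EQ_j(x,X)^2\le L_1Q_j(x,x)\lesssim a_j^{-\rho}$. The root mean square is then at most a constant times

$$\frac\omega{\sqrt N}\prod_{i\in S\setminus\{i^*\}}v_{j_i}\prod_{i\notin S}\omega\|g_{j_i}\|_\infty .\tag{9}$$

The sequence $v_j$ is increasing, and $v_{j_0}\asymp\omega\delta$. There are two cases.

- Suppose $S$ contains at most one position with a fine index. Each of the $m-1\ge1$ factors in the two products is $O(\eta)$. So (9) is $O(\omega\eta/\sqrt N)$.
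- Suppose $S$ contains at least two. The factors with index $j_0$ are $O(1)$. A fine factor outside $S$ is $O(\omega\delta)$, and hence $O(v_j)$ for every $j\ge j_0$. Bound it by its own $v_{j_i}$, with one exception: if the largest index of the tuple exceeds $j_{i^*}$, bound one factor with that index by $v_{j_{i^*}}$. So (9) is $O(V(\mathbf l))$.

There are $O(\log^MN)$ tuples, and each fine part arises from boundedly many of them. Steps 4 and 5 and the retention rule therefore give

$$\|\mathcal E(\xi)\|_2\lesssim\sigma^{-D/2}\sum_{\mathbf l}\min\{B(\mathbf l),V(\mathbf l)\}+\frac{\omega\eta\log^MN}{\sqrt N}+N^{-2}.\tag{10}$$

By Lemma 1, it remains to multiply (10) by $\omega^{\tau-2}\log^K(2\omega)$ and sum over $\omega\le\Omega$. By (6), the last two terms contribute $O(N^{-1/2-\varepsilon})$.

**Step 6: Balancing bias and noise.** Let $\mathbf l$ have length $\nu\ge2$, and let $p$ be the geometric mean of $a_{l_2},\dots,a_{l_\nu}$. Since $a_{l_1}\le p$,

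$$B(\mathbf l)\le B_\nu(p):=\omega^{\nu-D/2}p^\nu,\qquad V(\mathbf l)=V_\nu(p):=\omega^\nu N^{-\nu/2}p^{-\rho(\nu-1)/2}.$$

The function $B_\nu$ increases and $V_\nu$ decreases. Let them cross at $p_*$, with common value $\mu_\nu(\omega)$. Then $\min\{B,V\}\le\mu_\nu(\omega)$, and $\mu_\nu(\omega)$ is a power of $\omega$ times a power of $N$. We evaluate it at the two ends of the frequency range.

At $\omega=1$,

$$\mu_\nu(1)=N^{-\kappa_\nu},\qquad\frac1{\kappa_\nu}=\frac2\nu+\frac{\rho(\nu-1)}{\nu^2}.$$

Thus $\kappa_2=4/(4+\rho)\ge\kappa$, and $\kappa_\nu>\kappa_2$ for $\nu\ge3$.

At $\omega=\Omega$, using $N^{-1/2}=\delta^{1+\rho/2}$ and $\Omega\delta\le1$,

$$\mu_\nu(\Omega)\le\max\{B_\nu(\delta),V_\nu(\delta)\}\le\max\{\Omega^{-D/2},\ \Omega^2\delta N^{-1/2}\}.$$

Hence $\Omega^{\tau-2}\mu_\nu(\Omega)\le N^{-\kappa-\varepsilon}$ by (6). Interpolating between the two ends, for $\omega=\Omega^t$ with $0\le t\le1$,

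$$\omega^{\tau-2}\mu_\nu(\omega)\le N^{-(1-t)\kappa_\nu-t(\kappa+\varepsilon)}.\tag{11}$$

For $\nu\ge3$, the right side is at most $N^{-\kappa-\varepsilon}$. This absorbs all logarithmic factors, including the number of tuples and frequencies.

For $\nu=2$, the right side is at most $N^{-\kappa}\omega^{-\varepsilon}$, and we sum the tuples more carefully. Here $p=a_{l_2}$ and

$$B=\mu_2(\omega)\,(p/p_*)^2\,2^{-\beta(l_1-l_2)},\qquad V=\mu_2(\omega)\,(p/p_*)^{-\rho/2}.$$

When $p\le p_*$, bound the minimum by $B$. When $p>p_*$, bound it by $B^sV^{1-s}$, for a fixed $s>0$ with $2s<(1-s)\rho/2$. Both bounds are summable geometric series in $l_2$ and $l_1-l_2$. Hence the sum of $\min\{B,V\}$ over pairs is $O(\mu_2(\omega))$.

Finally, $\sum_\omega\omega^{-\varepsilon}\log^K(2\omega)<\infty$. The total contribution of $\mathcal E$ is therefore $O(\sigma^{-D/2}N^{-\kappa})$. Combining this with (7), Step 3 and $N\asymp n$ proves the theorem. ∎

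### S.2.5 Proof of Theorem 2

Our priors on $f^\circ$ will not depend on $\theta$. It is therefore enough to bound the Bayes risk for each fixed $|\theta|\le1$, with uniform constants.

Let $q=(q_1,\dots,q_K)$ be the tilt of the uniform densities. Fix a nonzero smooth function $b$ supported inside the unit cube, with $|b|\le1$ and $\int b=0$. Let $\epsilon_0>0$ be a small constant. We abbreviate $H(\operatorname{diag}\lambda)$ to $H(\lambda)$.

**Step 1: A prior and a target.** Suppose $\beta<d/2$. Divide the cube into cells of side $h\to0$, and let $b_j$ be $b$ rescaled to cell $j$, with unchanged height. Put $a=\epsilon_0h^\beta$. For independent uniform signs $s_j$, let

$$f_1^\circ=1+a\sum_js_jb_j,\qquad f_k^\circ=1\quad(k\ge2).$$

These densities belong to $\mathcal F$ if $\epsilon_0$ is small. Their tilt is the normalization of

$$q^s=\Big(q_1\big(1+a\textstyle\sum_js_jb_j\big),\ q_2,\dots,q_K\Big).$$

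Let $H^0$ and $H^s$ be the functional $H$ evaluated at $q$ and $q^s$, and let $\bar H=\mathbb E_sH^s$. With $w=aq_1\sum_j|b_j|$,

$$(\bar H-H^0)(1,t,0,\dots,0)=\frac12\int(w-|q_1-tq_2|)_+\,dx .$$

The integral of this expression over $0\le t\le2L_1^2$ equals $\frac12\int w^2/q_2\gtrsim a^2$. So there is a probability vector $\lambda^\circ$ with

$$\Gamma:=\bar H(\lambda^\circ)-H^0(\lambda^\circ)\gtrsim a^2 .$$

For $\sum|c_{kr}|\le1$, both $H^s(c)$ and $\int q_1^s$ are sums of $h^{-d}$ independent terms, each with range $O(ah^d)$. Also, $H^s$ is Lipschitz in $c$. Hoeffding's inequality and a net in $c$ show that, with probability $1-o(a^2)$,

$$\sup_c|H^s(c)-\bar H(c)|+\Big|\int q_1^s-1\Big|\lesssim ah^{d/2}\sqrt{\log(1/h)}=o(a^2).\tag{12}$$

On this event, normalizing $q^s$ changes each entry of any confusion matrix by $o(a^2)$.

Let $\phi^s$ attain $H^s(\lambda^\circ)$, and put $\bar R_{kr}=\mathbb E_s\int_{\{\phi^s=r\}}q_k^s$. The rows of $\bar R$ sum to one, and $\langle c,\bar R\rangle\le\bar H(c)$ for every $c$. On the event (12), the separation theorem therefore places $\bar R$ within $o(a^2)$, entrywise, of an attainable confusion matrix. Hence the targets

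$$\alpha_{kr}=\bar R_{kr}+\frac\Gamma{4K},\qquad\alpha_k=\sum_{r\ne k}\alpha_{kr}$$

are feasible with probability $1-o(a^2)$. They do not depend on $s$. For any densities and any classifier,

$$\max_k(R_k-\alpha_k)\ge\sum_k\lambda_k^\circ(R_k-\alpha_k)\ge H^0(\lambda^\circ)+\frac34\Gamma-\sum_k\lambda_k^\circ R_{kk}.\tag{13}$$

In the next two steps we replace the class-1 sample by a Poisson process of intensity $2nq_1^s$. It supplies $n$ independent class-1 points except with exponentially small probability, so lower bounds transfer to the original experiment.

**Step 2: Part (i) for $\beta<d/4$.** Take $1/h=\lceil n^{2/(4\beta+d)}\rceil$. Under the unperturbed densities $q$, (13) shows that the NPMC gap is at least $3\Gamma/4$. The GNPMC gap is then at least $3\Gamma/(4K)$. Under the prior, both gaps are nonpositive with probability tending to one.

The $\chi^2$ divergence of the Poisson mixture from the process of intensity $2nq_1$ is

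$$\prod_j\cosh\Big(2na^2\int b_j^2q_1\Big)-1\le\exp(Cn^2a^4h^d)-1\le\exp(C\epsilon_0^4)-1 .$$

For small $\epsilon_0$, the total variation distance is at most $1/4$. Give the two hypotheses equal prior weight. The Bayes risk is then at least a constant times $a^2\asymp n^{-4\beta/(4\beta+d)}$.

**Step 3: Part (ii).** Take $1/h=\lceil n^{1/(2\beta+d)}\rceil$, and let $\bar s_j$ be the posterior mean of $s_j$. It has mean zero. Moreover, $\mathbb E|\bar s_j|$ is the total variation distance between the two Poisson laws on cell $j$. Thus $\mathbb E|\bar s_j|\le C(na^2h^d)^{1/2}\le1/4$ for small $\epsilon_0$.

The weighted accuracy of a classifier under $q^s$ is affine in $s$. Its posterior mean is therefore at most

$$H^{\bar s}(\lambda^\circ)=H^0(\lambda^\circ)+\sum_jG_j(\bar s_j),$$

where $G_j$ is the change contributed by cell $j$. Each $G_j$ is convex with $G_j(0)=0$, and $\Gamma=\frac12\sum_j\{G_j(1)+G_j(-1)\}$.

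Convexity gives $G_j(t)\le t_+G_j(1)+t_-G_j(-1)$ on $[-1,1]$, and also $G_j(1)+G_j(-1)\ge0$. Hence $\mathbb E\sum_jG_j(\bar s_j)\le\Gamma/4$. By (12) and (13),

$$\mathbb E\max_k\{R_k(\hat\phi)-\alpha_k\}\ge\Gamma/2-o(a^2).$$

Discarding the signs for which $\alpha$ is infeasible costs $o(a^2)$. Since $a^2\asymp n^{-2\beta/(2\beta+d)}$, this proves (ii).

**Step 4: Part (i) for $\beta\ge d/4$.** Let $f_1^\circ=1+tb$ and keep the other densities uniform. Put the uniform prior on the four values of $t$ in the pairs

$$\{0,\ \epsilon_0n^{-1/2}\},\qquad\{\epsilon_0,\ \epsilon_0+\epsilon_0n^{-1/2}\}.$$

After tilting, $f_1=q_1\{1+t'(b-\bar b)\}$, where $\bar b=\int bq_1$ and $t'=t/(1+t\bar b)$. The functional

$$\int\frac{f_1^2}{f_2}=2\int_0^{L_1^2}\{H(1,z,0,\dots,0)-z\}\,dz$$

is quadratic in $t'$, with leading coefficient bounded below. So it changes by at least order $n^{-1/2}$ within one of the two pairs. Within that pair, the same is true of $H(\lambda)$ for some probability vector $\lambda$.

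Take as targets the errors of $\phi_\lambda$ under the member of the pair with the larger $H(\lambda)$. They are feasible under that member. Under the other, both gaps are at least of order $n^{-1/2}$. The two sample laws have Kullback–Leibler divergence $O(\epsilon_0^2)$, so the two-point bound finishes the proof. ∎

### S.2.6 Proof of Corollary 1

Theorem 2(i) gives the lower bounds. For the upper bounds we check (4), using $\kappa^*\le1/2$ and $\kappa^*(2+\rho)<4$.

For $\tau=1$, condition (4) reads $D+2>2\kappa(2+\rho)$. It holds at $\kappa=\kappa^*$ if $D>\rho$ or $D\ge6$, which gives (i). If $D=\rho$, it holds for every $\kappa<1/2$, which gives (ii). For $\tau=K/2$, it holds at $\kappa^*$ whenever $D+4\ge5K$, which gives (iii). ∎

### S.2.7 Proof of Theorem 3

Now $\kappa_2>1/2=\kappa$, so (11) is $O(N^{-1/2-\varepsilon})$ for $\nu=2$ as well. The proof of Theorem 1 then shows that the unclipped estimator equals $H$ plus the linear term (8), up to $o_{\mathbb P}(n^{-1/2})$ uniformly in $\lambda$.

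For almost every $\theta$, each $\log(f_k/f_r)$ with $k\ne r$ has an atomless law. Indeed, if $\Phi(x)\ne\Phi(x')$, its values at $x$ and $x'$ agree only for $\theta$ in a hyperplane. By Assumption 2, almost every pair $(x,x')$ is of this kind, and Fubini's theorem applies. Fix such a $\theta$.

For fixed $z$ and large $n$, with $z_K=0$,

$$h_{k,\operatorname{diag}\lambda,z}=\lambda_ke^{-z_k/\Omega}\,\mathbf 1\big\{k=\arg\max_r\lambda_re^{-z_r/\Omega}\hat f_r\big\}.$$

On $\mathcal G$, this classifier can differ from $\phi_\lambda$ only where some $\log(f_k/f_r)$ lies in an interval of length $o(1)$. Atomless laws have uniformly continuous distribution functions. Hence

$$h_{k,\operatorname{diag}\lambda,z}-\lambda_k\mathbf 1\{\phi_\lambda=k\}\longrightarrow0\quad\text{in }L_2(P_k),\ \text{uniformly in }\lambda .$$

These differences form a VC-type class. By (5) and dominated convergence in $z$ and $\theta$, the term (8) equals $H^{\rm or}-H+o_{\mathbb P}(n^{-1/2})$ uniformly. Clipping cannot increase the distance to $H^{\rm or}\in[0,1]$. This proves the first claim.

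For the second, the map $\lambda\mapsto\lambda_k\mathbf 1\{\phi_\lambda=k\}$ is continuous in $L_2(P_k)$, again because ties have probability zero. So $\sqrt n(H^{\rm or}-H)$ is asymptotically equicontinuous, by (5). If $\lambda^*$ is unique, any maximizer $\hat\lambda$ defining $\widehat\Delta(\alpha)$ converges to it in probability. Finally,

$$(H-\widehat H)(\operatorname{diag}\lambda^*)\le\widehat\Delta(\alpha)-\Delta(\alpha)\le(H-\widehat H)(\operatorname{diag}\hat\lambda).$$

Both ends equal $H(\operatorname{diag}\lambda^*)-H^{\rm or}(\lambda^*)+o_{\mathbb P}(n^{-1/2})$, which is the stated expansion. ∎
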